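# Asymptotically Tight Regret Bounds for Polynomial-Time Portfolio Selection with a Cardinality Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

In *online portfolio selection with a cardinality constraint*, a learner who holds at most $K$ of $d$ assets competes with the best constant rebalanced portfolio of $k$ assets. Ito et al. (2018) proved that, for $K=k$, no polynomial-time algorithm has regret $\mathrm{poly}(d)T^{1-\delta}$ unless $\mathbf{NP}\subseteq\mathbf{BPP}$. We determine how much such algorithms must lose. Suppose that portfolios are fully invested, price relatives lie in $[1,\Lambda]$, $K=\Theta(k)$, and $k\to\infty$. The optimal regret per round is then $(1+o(1))\Psi$, where

$$\Psi=\max_{1/k\le q\le 1}\ \mathbf E\log\frac{1+(\Lambda-1)q}{1+(\Lambda-1)\mathrm{Bin}(K,q)/K}.$$

We attain this rate in polynomial time against oblivious markets, with full or bandit feedback. The matching lower bound assumes $\mathbf{NP}\not\subseteq\mathbf{BPP}$ and covers efficiently computable ranges $1+1/\mathrm{poly}(k)\le\Lambda\le2^{\mathrm{poly}(k)}$. The rate passes from $(\Lambda-1)^2/(8\Lambda K)$ for $\Lambda\ll k$ to $e^{-K/k}\log(\Lambda/K)$ for $\Lambda\gg k$.

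## 1 Introduction

Online portfolio selection [5] asks an investor to rebalance wealth repeatedly and to grow it almost as fast as the best fixed allocation. Motivated by advertising and R&D, Ito et al. [16] restricted the investor to a few assets at a time, and possibly to observing only those assets. They obtained sublinear regret, but with either a running time or a regret bound exponential in the number of assets held. They also showed that the two cannot both be polynomial unless $\mathbf{NP}\subseteq\mathbf{BPP}$. This leaves open what an efficient investor can guarantee.

We consider $d$ assets and $T$ rounds. In round $t$, the learner selects a *portfolio* $\mathbf x_t\ge\mathbf 0$ with $\sum_i x_{ti}=1$ and at most $K$ nonzero entries. Its wealth is multiplied by $1+\mathbf r_t^\top\mathbf x_t$. The vectors $\mathbf r_t\in[0,\Lambda-1]^d$ are arbitrary but fixed in advance. The *regret* is

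$$R_T=\max_{\mathbf u}\sum_{t=1}^T\log(1+\mathbf r_t^\top\mathbf u)-\sum_{t=1}^T\log(1+\mathbf r_t^\top\mathbf x_t),$$

where $\mathbf u$ ranges over portfolios of at most $k$ assets. Regret is invariant under rescaling, so this covers price relatives in any interval whose endpoints have ratio $\Lambda>1$. With *full feedback* the learner sees $\mathbf r_t$. With *bandit feedback* it sees only the entries for the assets it holds.[^1]

An algorithm has *rate* $\rho$ if $\mathbf E[R_T]\le\rho T+\mathrm{poly}(d,\log\Lambda)T^{1-\delta}$ for some constant $\delta>0$. Define

$$\psi_K(q)=\mathbf E\log\frac{1+(\Lambda-1)q}{1+(\Lambda-1)\mathrm{Bin}(K,q)/K},\qquad \Psi=\Psi(k,K,\Lambda)=\max_{1/k\le q\le1}\psi_K(q).$$

We prove the following matching bounds for $K=\Theta(k)$ and $k\to\infty$.

- A polynomial-time algorithm has rate $(1+o(1))\Psi$, uniformly in $\Lambda$, in both feedback settings (Theorems 4 and 5).
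- Unless $\mathbf{NP}\subseteq\mathbf{BPP}$, no polynomial-time algorithm has rate $(1-\epsilon)\Psi$ for a fixed $\epsilon>0$, even with full feedback. This holds for all efficiently computable $K(k)$ and $\Lambda(k)\ge1+1/\mathrm{poly}(k)$ (Theorem 7).

Table 1: The optimal polynomial-time rate, up to a factor $1+o(1)$, under these assumptions.

| Price range | Rate $\Psi$ |
|---|---|
| $\Lambda/k\to0$ | $(\Lambda-1)^2/(8\Lambda K)$ |
| $K/\Lambda\to\nu\in(0,\infty)$ | $\max_{n\ge K/k}\{\log(\nu+n)-\mathbf E\log(\nu+\mathrm{Poi}(n))\}$ |
| $\Lambda/k\to\infty$ | $e^{-K/k}\log(\Lambda/K)$ |

For $K=k$ and $\Lambda=3$, the reduction in [16] has a gap of order $k^{-4}$ per round. Table 1 shows that the threshold is $(1+o(1))/(6k)$. The threshold is also the same in the two feedback settings, although [16] separates their minimax regrets exponentially.

The constraint $q\ge1/k$ expresses what an efficient learner gains from the sparsity of its benchmark. The classical way to sparsify a portfolio is to draw $K$ assets from it and weight them equally. Its worst-case loss is $\max_{0\le q\le1}\psi_K(q)$. This is asymptotically optimal in the first row of Table 1. In the last row it is at least $(1-o(1))\log(\Lambda/K)$, by (6) below with $Kq$ small, so our algorithm improves it by a factor $e^{K/k}$.

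The upper bound rests on two facts. First, after the normalization of weights is set aside, the expected log-return of $K$ independent (asset, weight) pairs is concave in their distribution. That distribution can therefore be learned online. Second, with suitable sampling probabilities, a benchmark with unequal weights is asymptotically no harder to imitate than the worst equally weighted one.

For the lower bound, we construct a market in which any $K$ assets are at best about as useful as $K$ independent coin flips, unless a given Label Cover instance is nontrivially satisfiable. We compare entire Laplace transforms, so one proof covers every $\Lambda$.

## 2 Related work

Without a cardinality constraint, Cover's algorithm [5] has regret $O(d\log T)$, and efficient algorithms with sublinear regret are known [12, 13]. The constrained problem and its two feedback settings come from [16]. Sparse regression is known to be hard even when the learner may use extra features [9, 10]. Lin, Mirrokni and Woodruff [18] give a conditional barrier in terms of the condition number. These results do not determine the attainable loss of logarithmic wealth.

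Sparsification by sampling is Maurey's method [20]. Greedy and Frank–Wolfe methods give similar $O(1/K)$ guarantees [4, 17]. The lower bounds of [19] concern targets that have no sparse representation, whereas our benchmark is itself sparse.

The closest work is on coverage. Feige [8] proved that $1-1/e$ is the optimal ratio for maximum coverage. Dudycz et al. [6] and Barman, Fawzi and Fermé [3] obtained optimal ratios for concave coverage, expressed through Poisson variables. Our blocks of provers follow these reductions, and the last two rows of Table 1 are analogues of their thresholds. Those results treat unit weights and a fixed concave function. Here both the learner and the benchmark choose real weights, the function varies with $k$, and the loss may tend to zero.

Optimizing the expected value of a rounding procedure directly is the convex rounding idea of [7]. Independent draws are also used for cardinality-constrained bandits in [22]. Our bandit estimator uses importance weighting as in Exp3 [2]. Mixing a sampling law with the uniform law is a form of defensive importance sampling [14].

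## 3 Upper bounds

### 3.1 Notation and preliminaries

Fix an integer $C\ge1$. Assume $2\le k,K\le d$ and $k/C\le K\le Ck$. The symbol $o(1)$ refers to $k\to\infty$, uniformly in all parameters except $C$. Put $n_0=K/k$ and $\nu_0=K/(\Lambda-1)$.

For $n,\nu>0$, let $N\sim\mathrm{Poi}(n)$ and $X=\nu+N$, and define

$$\chi(n,\nu)=\log(\nu+n)-\mathbf E\log X,\qquad \Gamma(n,\nu)=\Big(1+\frac n\nu\Big)\frac{\mathbf E\,a(X)}{\mathbf E\,b(X)},$$

where $a(x)=\log(1+\frac1x)-\frac1{x+1}$ and $b(x)=\frac1{x(x+1)}$. Write $\Gamma_0=\Gamma(n_0,\nu_0)$.

We repeatedly use the identity

$$\log(1+v)=\int_0^\infty e^{-s}(1-e^{-sv})\frac{ds}s\qquad(v\ge0).\tag{1}$$

For nonnegative random variables $Z$ and $Z'$, it gives

$$\mathbf Ee^{-sZ}\le\mathbf Ee^{-sZ'}\text{ for all }s>0\quad\Longrightarrow\quad\mathbf E\log(1+Z)\ge\mathbf E\log(1+Z').\tag{2}$$

**Lemma 1.** *Let $k\to\infty$ along a sequence with $n_0\to n_*$ and $\nu_0\to\nu_*\in[0,\infty]$.*

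*(a) If $\nu_*=\infty$, then $\Psi\sim(\Lambda-1)^2/(8\Lambda K)$.*

*(b) If $0<\nu_*<\infty$, then $\Psi\to\max_{n\ge n_*}\chi(n,\nu_*)>0$.*

*(c) If $\nu_*=0$, then $\Psi\sim e^{-n_*}\log(1/\nu_0)$.*

*In each case, $\chi(n_0,\nu_0)\le(1+o(1))\Psi$.*

The proof is in Appendix A. Every parameter sequence has a subsequence of one of these types, so the last inequality holds uniformly. For the same reason, $\Psi$ is *stable*: multiplying $k$ and $K$ by factors $1+o(1)$ changes $\Psi$ by a factor $1+o(1)$.

Next we define a set $\mathcal W$ of weights, with largest element $\bar w$, and an error term $\tau$.

- If $\Lambda\le k+1$, let $\mathcal W=\{1/K\}$ and $\tau=0$.
- Otherwise, obtain $\bar w$ by rounding $\min\{C,(1+\Gamma_0)/K\}$ up to a multiple of $K^{-2}$. Let $\mathcal W$ consist of the positive multiples of $K^{-2}$ up to $\bar w$, and let $\tau=1/K+\sqrt{\bar w}$.

In both cases $1/K\in\mathcal W$. Let $\mathcal P$ be the set of distributions $\mathbf p$ on pairs $I=(i,w)\in[d]\times\mathcal W$ that satisfy $K\,\mathbf E_{\mathbf p}[w]\le1+1/K$. Write $v_t(I)=wr_{ti}$. For $K$ independent draws $I_j=(i_j,w_j)$ from $\mathbf p$, define

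$$\mathbf x=\frac{\sum_jw_j\mathbf e_{i_j}}{\sum_jw_j},\qquad F_t(\mathbf p)=\mathbf E\log\Big(1+\sum_jv_t(I_j)\Big).\tag{3}$$

The portfolio $\mathbf x$ holds at most $K$ assets.

**Lemma 2.** *The function $F_t$ is concave on $\mathcal P$, and $\mathbf E\log(1+\mathbf r_t^\top\mathbf x)\ge F_t(\mathbf p)-\tau$ for $\mathbf p\in\mathcal P$. Moreover, $\tau=o(\Psi)$.*

The next lemma is the main step of the upper bound.

**Lemma 3.** *For every portfolio $\mathbf u$ of at most $k$ assets, there is $\mathbf p^*\in\mathcal P$ such that every $\mathbf r_t\in[0,\Lambda-1]^d$ satisfies*

$$\log(1+\mathbf r_t^\top\mathbf u)-F_t(\mathbf p^*)\le\max\{\Psi,\chi(n_0,\nu_0)\}.$$

See Appendices B and C for the proofs. By Lemmas 1 and 2,

$$\Psi^+:=\max\{\Psi,\chi(n_0,\nu_0)\}+\tau=(1+o(1))\Psi.$$

### 3.2 Algorithm for the full-feedback setting

Let $M=d|\mathcal W|$, $\bar v=\bar w(\Lambda-1)$ and $L=K\log(1+\bar v)$. For $Z\ge0$, put

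$$\ell_t(I,Z)=K\log\frac{1+\bar v+Z}{1+v_t(I)+Z}\in[0,L].$$

Given the draws of round $t$, let $Z_{-j}=\sum_{j'\ne j}v_t(I_{j'})$. With full feedback we use the loss estimate $\hat\ell_t(I)=\ell_t(I,Z_{-K})$.

---

**Algorithm 1** Learning a distribution over weighted assets.

**Input:** $d,k,K,\Lambda,T$ and a learning rate $\eta>0$.

1. Let $\mathbf p_1$ minimize $\mathrm{KL}(\mathbf p\,\|\,\text{uniform})$ over $\mathcal P$.
2. For $t=1,\dots,T$:
   - Draw $I_1,\dots,I_K$ independently from $\mathbf p_t$, and play the portfolio in (3).
   - Compute $\hat\ell_t$ from the feedback.
   - Let $\mathbf p_{t+1}$ minimize $\eta\langle\hat\ell_t,\mathbf p\rangle+\mathrm{KL}(\mathbf p\|\mathbf p_t)$ over $\mathcal P$.

---

**Theorem 4.** *Let $k/C\le K\le Ck$ and $\eta=L^{-1}\sqrt{2\log M/T}$. On every fixed input sequence, Algorithm 1 with full feedback satisfies*

$$\mathbf E[R_T]\le\Psi^+T+L\sqrt{2T\log M}.$$

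If $\Lambda\le k+1$, then $M=d$ and $L\le\Lambda-1$. In all cases, $M\le CdK^2$ and $L\le K\log(C\Lambda)$.

**Running time.** The update is $p_{t+1}(i,w)\propto p_t(i,w)\exp(-\eta\hat\ell_t(i,w)-\lambda w)$, where $\lambda\ge0$ is the least value that makes it feasible. Bisection finds $\lambda$ with $O(M)$ operations per digit. Each round therefore takes time polynomial in $d$, $\log\Lambda$ and the precision.

### 3.3 Algorithm for the bandit-feedback setting

With bandit feedback, we run Algorithm 1 with the estimate

$$\hat\ell_t(I)=\frac1{Kp_t(I)}\sum_{j:\,I_j=I}\ell_t(I,Z_{-j}).$$

It involves only the assets that were drawn.

**Theorem 5.** *Let $k/C\le K\le Ck$ and $\eta=L^{-1}\sqrt{2\log M/((1+M/K)T)}$. On every fixed input sequence, Algorithm 1 with bandit feedback satisfies*

$$\mathbf E[R_T]\le\Psi^+T+L\sqrt{2T(1+M/K)\log M}.$$

Both theorems are proved in Appendix D.

**Larger budgets.** For arbitrary $K/k$, use the grid with $\bar w=2/K$. Both bounds then hold with $\Psi^+$ replaced by

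$$e^{-K/(2k)}\log\Lambda+4k/K+3/\sqrt K$$

(see the end of Appendix C). The budget sufficient for a given rate thus grows only doubly logarithmically in $\Lambda$. We do not claim that this last bound is tight.

## 4 Lower bounds

### 4.1 A market built from Label Cover

A Label Cover instance consists of a simple biregular bipartite graph $(U,V,E)$ and maps $f_e:\Sigma_U\to\Sigma_V$ for $e\in E$. A labeling satisfies $e=(u,v)$ if $f_e$ maps the label of $u$ to that of $v$. The *value* is the largest fraction of edges that a labeling satisfies.

For every $\delta_0>0$, it is NP-hard to distinguish value $1$ from value at most $\delta_0$, with alphabet sizes depending only on $\delta_0$ [1, 21]. See [8] for the regular form. By duplicating labels, we may assume $|\Sigma_U|\ge3C$.

Fix $\epsilon\in(0,1)$ and set

$$h=\lceil12/\epsilon\rceil,\qquad\beta_0=\frac1{38Ch},\qquad\delta_0=\Big(\frac{\beta_0^2}{5Ch^2}\Big)^3.$$

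Given $k\ge8h^2|E|$ and a rational $q\in[1/k,1/2]$, let $j=\lceil qh+1/2\rceil$ and $J=\lfloor qk/j\rfloor$. Let $k'$ be the largest multiple of $h|E|$ that is at most $Jj/q$.

Give each $u\in U$ its own $k'/|U|$ *slots*. An asset is a pair of a slot and a label in $\Sigma_U$, so $d=k'|\Sigma_U|$. We generate $\boldsymbol\xi\in[0,1]^d$ as follows, making all random choices uniformly and independently.

1. Each $u$ splits its slots evenly among its edges. A slot assigned to $e=(u,v)$ is sent to $v$, and its asset with label $\alpha$ receives the *symbol* $f_e(\alpha)$.
2. Each $v$ splits the slots it receives into *blocks* of size $h$.
3. A set of $J$ blocks is chosen and called *active*.
4. For each active block and each $\sigma\in\Sigma_V$, a set of $j$ slots of that block is chosen. The assets with symbol $\sigma$ in these slots *win*.
5. Winners have $\xi_i=qk'/(Jj)$, and all other assets have $\xi_i=0$.

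**Theorem 6.** *Let $k/C\le K\le Ck$ and $K'=\lceil(1+\epsilon)K\rceil$.*

*(i) If the instance has value $1$, some portfolio $\mathbf u$ of at most $k$ assets satisfies $\boldsymbol\xi^\top\mathbf u=q$ in every outcome.*

*(ii) If it has value at most $\delta_0$, then for every $\Lambda>1$ and every portfolio $\mathbf x$ of at most $K$ assets,*

$$\mathbf E\log\big(1+(\Lambda-1)\boldsymbol\xi^\top\mathbf x\big)\le\log\big(1+(\Lambda-1)q\big)-(1-\epsilon)\psi_{K'}(q).$$

The proof is in Appendix E.

### 4.2 Computational complexity

Call functions $K(k)$ and $\Lambda(k)$ *admissible* if both are computable in time $\mathrm{poly}(k)$, $k/C\le K\le Ck$, and $\Lambda\ge1+1/\mathrm{poly}(k)$ is rational. In particular, $\log\Lambda\le\mathrm{poly}(k)$.

**Theorem 7.** *Fix admissible $K,\Lambda$ and constants $\epsilon,\delta\in(0,1)$. Suppose that a randomized $\mathrm{poly}(d,T)$-time algorithm with full feedback satisfies*

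$$\mathbf E[R_T]\le(1-\epsilon)\Psi T+\mathrm{poly}(d)T^{1-\delta}$$

*for all sufficiently large $k$, all $d\ge\max\{k,K\}$, all $T$, and all input sequences. Then $\mathbf{NP}\subseteq\mathbf{BPP}$.*

The theorem also applies to bandit algorithms, since full feedback can simulate them.

The same threshold holds offline. If $1+r_{ti}$ is the likelihood of observation $t$ under density $i$, the offline problem is to fit a sparse mixture by maximum likelihood.

**Corollary 8.** *Fix admissible $K,\Lambda$. Given likelihoods in $[1,\Lambda]$, a randomized polynomial-time algorithm finds a mixture of at most $K$ components whose expected average log-likelihood is at most $(1+o(1))\Psi$ below that of the best $k$-component mixture. Unless $\mathbf{NP}\subseteq\mathbf{BPP}$, no such algorithm guarantees $(1-\epsilon)\Psi$ for a fixed $\epsilon>0$.*

Both statements are proved in Appendix F.

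## References

[1] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *JACM*, 1998.

[2] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

[3] S. Barman, O. Fawzi, P. Fermé. Tight approximation guarantees for concave coverage problems. *STACS*, 2021.

[4] C. Combettes, S. Pokutta. Revisiting the approximate Carathéodory problem via the Frank–Wolfe algorithm. arXiv:1911.04415.

[5] T. Cover. Universal portfolios. *Mathematical Finance*, 1991.

[6] S. Dudycz, P. Manurangsi, J. Marcinkowski, K. Sornat. Tight approximation for proportional approval voting. *IJCAI*, 2020.

[7] S. Dughmi, T. Roughgarden, Q. Yan. From convex optimization to randomized mechanisms. *STOC*, 2011.

[8] U. Feige. A threshold of $\ln n$ for approximating set cover. *JACM*, 1998.

[9] D. Foster, S. Kale, H. Karloff. Online sparse linear regression. *COLT*, 2016.

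[10] D. Foster, H. Karloff, J. Thaler. Variable selection is hard. *COLT*, 2015.

[11] L. Gurvits. Boolean matrices with prescribed row/column sums and stable homogeneous polynomials. *Information and Computation*, 2015.

[12] E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.

[13] D. Helmbold, R. Schapire, Y. Singer, M. Warmuth. On-line portfolio selection using multiplicative updates. *Mathematical Finance*, 1998.

[14] T. Hesterberg. Weighted average importance sampling and defensive mixture distributions. *Technometrics*, 1995.

[15] W. Hoeffding. On the distribution of the number of successes in independent trials. *Ann. Math. Statist.*, 1956.

[16] S. Ito, D. Hatano, H. Sumita, A. Yabe, T. Fukunaga, N. Kakimura, K. Kawarabayashi. Regret bounds for online portfolio selection with a cardinality constraint. *NeurIPS*, 2018.

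[17] J. Li, A. Barron. Mixture density estimation. *NIPS*, 1999.

[18] H. Lin, V. Mirrokni, D. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588.

[19] V. Mirrokni, R. Paes Leme, A. Vladu, S. Wong. Tight bounds for approximate Carathéodory and beyond. *ICML*, 2017.

[20] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'analyse fonctionnelle*, 1981.

[21] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.

[22] Approximation regret for combinatorial bandits via feasible linearizations. arXiv:2612.26992.

# Appendix

## A Proof of Lemma 1

We begin with some estimates. The Poisson identity $\mathbf E[Nf(N)]=n\,\mathbf Ef(N+1)$ gives $1=\nu\,\mathbf E\frac1X+n\,\mathbf E\frac1{X+1}$. Hence

$$\mathbf E\frac1X-\frac1{\nu+n}=\frac{n\,\mathbf Eb(X)}{\nu+n},\qquad\frac1{\nu+n}-\mathbf E\frac1{X+1}=\frac{\nu\,\mathbf Eb(X)}{\nu+n}.\tag{4}$$

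By the second equation and Jensen's inequality, $\mathbf E\log\frac{\nu+n}{X+1}\le0$. On $\{N\ge1\}$ we have $\log(1+1/X)\le2/(N+1)$, and $\mathbf E\frac1{N+1}\le\frac1n$. Therefore

$$\chi(n,\nu)\le\mathbf E\log(1+1/X)\le e^{-n}\log(1+1/\nu)+2/n.\tag{5}$$

Also, (2) and $(1-z)^K\le e^{-Kz}$ give $\psi_K(q)\le\chi(Kq,\nu_0)$.

Now let $n=Kq$, $Y\sim\mathrm{Bin}(K,q)$ and $\zeta=(Y-n)/(\nu_0+n)$. Then $\psi_K(q)=\mathbf E[\zeta-\log(1+\zeta)]$. The integrand is nonnegative, so keeping only $Y=0$ gives

$$\psi_K(q)\ge(1-q)^K\big(\log(1+Kq/\nu_0)-1\big).\tag{6}$$

With $Y'\sim\mathrm{Bin}(K-1,q)$, we have

$$\psi_K'(q)=\frac K{\nu_0+Kq}-K\,\mathbf E\log\Big(1+\frac1{\nu_0+Y'}\Big).\tag{7}$$

Since $\log(1+1/x)\ge1/(x+1/2)$, Jensen's inequality bounds this expectation below by $1/(\nu_0+(K-1)q+1/2)$. Thus $\psi_K'\le0$ on $[1/2,1]$, and the maximum defining $\Psi$ is attained in $[1/k,1/2]$.

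*Case (a).* Let $q\in[1/k,1/2]$, so that $n\ge1/C$. We have

$$\Big|\zeta-\log(1+\zeta)-\frac{\zeta^2}2\Big|=\Big|\int_0^\zeta\frac{z^2\,dz}{1+z}\Big|\le|\zeta|^3\max\Big\{1,\frac1{1+\zeta}\Big\}.$$

The sixth central moment of $Y$ is $O(n^3)$. For $\nu_0\ge2$,

$$\mathbf E(1+\zeta)^{-2}\le2+2n^2\,\mathbf E\frac1{(Y+1)(Y+2)}\le4.$$

By Cauchy–Schwarz, the expected error is $O(n^{3/2}/(\nu_0+n)^3)$. Hence, uniformly in $q$,

$$\psi_K(q)=\big(1+O(\nu_0^{-1/2})\big)\frac{(\Lambda-1)^2q(1-q)}{2K(1-q+\Lambda q)^2}.$$

Now $(1-q+\Lambda q)^2\ge4\Lambda q(1-q)$, with equality at $q=1/(\Lambda+1)$. This point eventually lies in $[1/k,1/2]$. Therefore

$$\Psi\sim\frac{(\Lambda-1)^2}{8\Lambda K}=\frac K{8\nu_0(\nu_0+K)}.$$

Taylor's theorem gives $\chi(n_0,\nu_0)\le n_0/(2\nu_0^2)=o(\Psi)$.

*Case (b).* The variables $\mathrm{Bin}(K,n/K)$ and $\mathrm{Poi}(n)$ can be coupled with expected distance at most $n^2/K$. The map $z\mapsto\log(\nu_0+z)$ is $1/\nu_0$-Lipschitz. Thus $\psi_K(n/K)\to\chi(n,\nu_*)$ uniformly for bounded $n$. By (5), both functions are uniformly small for large $n$. Both claims follow from the continuity of $\chi$.

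*Case (c).* By (5), both $\Psi$ and $\chi(n_0,\nu_0)$ are at most $e^{-n_0}\log(1+1/\nu_0)+2C$. Inequality (6) at $q=1/k$ gives the matching lower bound. $\square$

## B Proof of Lemma 2

By (1),

$$F_t(\mathbf p)=\int_0^\infty e^{-s}\Big[1-\Big(\sum_Ip(I)e^{-sv_t(I)}\Big)^K\Big]\frac{ds}s.$$

The $K$-th power of a nonnegative linear function is convex, so $F_t$ is concave.

Let $W=\sum_jw_j$ and $Z=\sum_jv_t(I_j)$. Then

$$1+\mathbf r_t^\top\mathbf x=1+Z/W\ge(1+Z)/\max\{W,1\}.$$

It therefore suffices to show $\mathbf E(W-1)_+\le\tau$. If $\mathcal W=\{1/K\}$, then $W=1$. Otherwise $\mathbf EW\le1+1/K$ and $\mathrm{Var}(W)\le\bar w\,\mathbf EW\le2\bar w$, so

$$\mathbf E(W-1)_+\le1/K+\tfrac12\sqrt{2\bar w}\le\tau.$$

Finally, we check $\tau=o(\Psi)$ in the three cases of Lemma 1. In (a), eventually $\Lambda\le k+1$ and $\tau=0$. In (b), $\Gamma_0$ stays bounded, so $\tau\to0$, while $\Psi$ has a positive limit. In (c), $\tau\le1+\sqrt C$ and $\Psi\to\infty$. $\square$

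## C Proof of Lemma 3

We first establish a monotonicity property of $\Gamma$.

**Lemma 9.** *With $A=n\nu\,\mathbf Eb(X)/(\nu+n)>0$, we have*

$$\nu\,\partial_\nu\chi=-A,\qquad n\,\partial_n\chi=A(1-\Gamma).\tag{8}$$

*Moreover, $\Gamma<\frac12(1+n/\nu)$, and $\Gamma$ is increasing in $n$. If $\Gamma(n,\nu)\ge1$, $n'\ge n$ and $0<\nu'\le\nu$, then $\Gamma(n',\nu')\ge\Gamma(n,\nu)$.*

*Proof.* Differentiation gives

$$\partial_\nu\chi=\frac1{\nu+n}-\mathbf E\frac1X,\qquad \partial_n\chi=\frac1{\nu+n}-\mathbf E\log\Big(1+\frac1X\Big).$$

Together with (4), these yield (8).

Put

$$g(x)=\frac{a(x)}{b(x)}=\int_0^1(1-z)\frac x{x+z}\,dz.$$

This representation shows three things:

- $g$ is increasing, with values in $(0,\frac12)$.
- $x(\frac12-g(x))=\int_0^1(1-z)\frac{xz}{x+z}\,dz$ is increasing.
- $g(x)^2\le\frac x{3(x+1)}$, by Cauchy–Schwarz.

Let $\widetilde{\mathbf E}$ denote expectation under the law of $N$ reweighted by $b(X)$, and let $R=\widetilde{\mathbf E}g(X)<\frac12$. Then $\Gamma=(1+n/\nu)R$. The quantity $n\,\partial_nR$ is the covariance of $N$ and $g(X)$ under this law, which is nonnegative. Hence $\Gamma$ is increasing in $n$.

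It remains to show that $\partial_\nu\Gamma<0$ wherever $\Gamma\ge1$. Decreasing $\nu$ from such a point then increases $\Gamma$ and keeps it at least $1$.

Put $s_0=\widetilde{\mathbf E}\frac\nu X\le1$ and $s_1=\widetilde{\mathbf E}\frac\nu{X+1}\ge s_0\frac\nu{\nu+1}$. Since $a'=-\frac b{x+1}$ and $b'=-b\,(\frac1x+\frac1{x+1})$,

$$D:=\nu\,\partial_\nu\log\Gamma=-1+\frac R\Gamma-\frac{s_1}R+s_0+s_1\le R-(1-s_0)-\frac{s_1}{2R}.$$

The inequality uses $\Gamma\ge1$ and $R<\frac12$.

As $X\ge\nu$, the second property of $g$ gives $\frac12-R\ge s_0(\frac12-g(\nu))$. Equivalently, $1-s_0\ge2R-2s_0g(\nu)$. Therefore

$$D\le2s_0g(\nu)-R-\frac{s_1}{2R}\le2s_0g(\nu)-\sqrt{2s_1}.$$

The third property gives $(2s_0g(\nu))^2\le\frac43s_1$, so $D<0$. $\square$

*Proof of Lemma 3.* Write $c=\mathbf r_t^\top\mathbf u$ and $q=c/(\Lambda-1)$. We may assume $c>0$, since $F_t\ge0$. By convexity, a random variable $v\in[0,m]$ satisfies

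$$\mathbf Ee^{-sv}\le1-\frac{\mathbf Ev}m(1-e^{-sm}).\tag{9}$$

*Suppose that $\Gamma_0\le1$.* This includes the case $\Lambda\le k+1$, where $n_0/\nu_0\le1$. Let $p^*(i,1/K)=u_i$. By (9) with $m=(\Lambda-1)/K$ and by (2), the loss is at most $\psi_K(q)$.

If $q\ge1/k$, this is at most $\Psi$. If $q<1/k$, then

$$\psi_K(q)\le\chi(Kq,\nu_0)\le\chi(n_0,\nu_0).$$

The last step follows from (8), because $\Gamma(n,\nu_0)\le1$ for $n\le n_0$.

*Suppose that $\Gamma_0>1$.* Set

$$\theta=1-1/\Gamma_0,\qquad n(z)=K\big(\theta/k+(1-\theta)z\big).$$

Take a set of exactly $k$ assets containing the support of $\mathbf u$. Draw asset $i$ from this set with probability $n(u_i)/K$, and give it the weight $w_i=u_i/n(u_i)$. Then $K\,\mathbf E[w]=1$ and $w_i\le\min\{C,\Gamma_0/K\}$. Rounding each weight up to an element of $\mathcal W$ adds at most $K^{-2}$ to it, and so gives $\mathbf p^*\in\mathcal P$. Rounding can only increase $F_t$, so we analyze the unrounded weights.

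Let $q_i=u_ir_{ti}/(\Lambda-1)\le\min\{u_i,q\}$. Both $n(z)$ and $z/n(z)$ are increasing, so

$$w_ir_{ti}=\frac{(\Lambda-1)q_i}{n(u_i)}\le\frac{(\Lambda-1)q_i}{n(q_i)}\le\frac c{n(q)}.$$

Each draw has mean $c/K$. By (9), the Laplace transform of the sum of $K$ draws is at most $\exp(-n(q)(1-e^{-sc/n(q)}))$. This is the transform of $c\cdot\mathrm{Poi}(n(q))/n(q)$. Hence (2) gives

$$\log(1+c)-F_t(\mathbf p^*)\le\chi(n(q),\nu(q)),\qquad\nu(q)=\frac{n(q)}{(\Lambda-1)q}.\tag{10}$$

We show that the right side is largest at $q=1/k$, where it equals $\chi(n_0,\nu_0)$. The function $\nu(q)$ is decreasing. The function $e(q)=qn'(q)/n(q)$ is increasing, with $e(1/k)=1/\Gamma_0$. By (8),

$$q\frac d{dq}\chi(n(q),\nu(q))=A\,\big(1-e(q)\,\Gamma(n(q),\nu(q))\big).$$

For $q>1/k$, Lemma 9 gives $\Gamma(n(q),\nu(q))\ge\Gamma_0$, so the derivative is nonpositive.

For $q<1/k$, we have $\Gamma(n(q),\nu(q))\le\Gamma_0$. Indeed, a larger value would exceed $1$, and Lemma 9 would then force $\Gamma_0$ to be at least that value. So the derivative is nonnegative. $\square$

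The derivation of (10) applies to any $\theta\in(0,1)$. For $\theta=1/2$ and arbitrary $K/k$, we have $w_i\le2/K$, $n(q)\ge K/(2k)$ and $1/\nu(q)\le\Lambda-1$. By (5), the loss is at most $e^{-K/(2k)}\log\Lambda+4k/K$. With $\bar w=2/K$ we also have $\tau\le3/\sqrt K$. Substituting these estimates in Appendix D gives the bound for larger budgets.

## D Proofs of Theorems 4 and 5

Condition on the history before round $t$. Let $\bar\ell_t(I)=\mathbf E\,\ell_t(I,Z')$, where $Z'$ is the sum of $v_t$ over $K-1$ independent draws from $\mathbf p_t$.

Regard $F_t$ as a homogeneous polynomial of degree $K$ in $\mathbf p$. Its partial derivative in coordinate $I$ at $\mathbf p_t$ is $K\,\mathbf E\log(1+v_t(I)+Z')$. This differs from $-\bar\ell_t(I)$ by a quantity independent of $I$. Concavity gives

$$F_t(\mathbf p^*)-F_t(\mathbf p_t)\le\langle\bar\ell_t,\mathbf p_t-\mathbf p^*\rangle\qquad(\mathbf p^*\in\mathcal P).$$

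Both estimates are nonnegative. They have mean $\bar\ell_t$, because $I_j$ is independent of $Z_{-j}$.

Put $Q_t=\sum_Ip_t(I)\hat\ell_t(I)^2$. With full feedback, $Q_t\le L^2$. With bandit feedback, $\hat\ell_t(I)\le LN_I/(Kp_t(I))$, where $N_I\sim\mathrm{Bin}(K,p_t(I))$ counts the draws of $I$. Since $\mathbf EN_I^2\le Kp_t(I)+K^2p_t(I)^2$, we get $\mathbf EQ_t\le L^2(1+M/K)$.

The Pythagorean inequality for KL projections and the bound $e^{-z}\le1-z+z^2/2$ for $z\ge0$ give

$$\mathrm{KL}(\mathbf p^*\|\mathbf p_{t+1})-\mathrm{KL}(\mathbf p^*\|\mathbf p_t)\le\eta\langle\hat\ell_t,\mathbf p^*-\mathbf p_t\rangle+\frac{\eta^2}2Q_t.$$

The Pythagorean inequality also gives $\mathrm{KL}(\mathbf p^*\|\mathbf p_1)\le\log M$. Summing over $t$, we obtain

$$\mathbf E\sum_t\big(F_t(\mathbf p^*)-F_t(\mathbf p_t)\big)\le\frac{\log M}\eta+\frac\eta2\sum_t\mathbf EQ_t.$$

Apply this to the distribution $\mathbf p^*$ that Lemma 3 assigns to the best benchmark. Lemmas 2 and 3 add at most $\Psi^+T$. The stated choices of $\eta$ finish both proofs. $\square$

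## E Proof of Theorem 6

Write $\mathrm{kl}$ for the relative entropy of Bernoulli laws. We use the standard facts

$$\mathrm{kl}(z'\|z)\le\frac{(z'-z)^2}{z(1-z)},\qquad\log(1-z+ze^{-\lambda})=\max_{0\le z'\le1}\{-\lambda z'-\mathrm{kl}(z'\|z)\}.\tag{11}$$

For $\lambda\ge0$, the maximizer lies in $(0,z]$. The next lemma is a form of Gurvits's capacity inequality [11].

**Lemma 10.** *Let $\mathcal A$ be a uniformly random $J$-subset of a finite set $\mathcal B$, where $\pi=J/|\mathcal B|\in(0,1)$. For all reals $\lambda_B$ and all $\pi_B\in[0,1]$ with $\sum_B\pi_B=J$,*

$$\log\mathbf E\exp\Big(-\sum_{B\in\mathcal A}\lambda_B\Big)\ge-\sum_B\big(\pi_B\lambda_B+\mathrm{kl}(\pi_B\|\pi)\big).$$

*Proof.* Represent $\mathcal A$ by independent Bernoulli$(\pi)$ variables $Y_B$, conditioned on their sum $Y$ being $J$. Let $P_c$ be the product law that tilts each $Y_B$ by $e^{(c-\lambda_B)Y_B}$. Choose $c$ so that $Y$ has mean $J$ under $P_c$. The expectation in the lemma equals

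$$e^{-cJ}\,\frac{P_c(Y=J)}{P(Y=J)}\prod_B\mathbf Ee^{(c-\lambda_B)Y_B}.$$

Hoeffding [15, Theorem 5] proved that, among sums of a given number of independent Bernoulli variables with integer mean $J$, the binomial minimizes the probability of the value $J$. The ratio is therefore at least $1$. By (11), the logarithm of each factor in the product is at least $(c-\lambda_B)\pi_B-\mathrm{kl}(\pi_B\|\pi)$. The terms in $c$ cancel. $\square$

**Parameters.** We have $J\ge1$. This is immediate if $j=1$. If $j\ge2$, then $qh>1/2$ and $j<4qh\le qk$. Consequently $k/2<Jj/q\le k$. Since $h|E|\le k/(8h)$,

$$k/3\le\Big(1-\frac1{4h}\Big)\frac{Jj}q\le k'\le k.$$

Let $\mathcal B$ be the set of blocks, and put $q_1=j/h$, $\pi=J/|\mathcal B|$ and $\tilde q=\pi q_1=Jj/k'$. The definitions give

$$q\le\tilde q\le\Big(1+\frac1{2h}\Big)q,\qquad\tilde q+\frac1{4h}\le q_1\le q+\frac3{2h}\le\frac58.\tag{12}$$

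In particular, $\pi\le1-1/(4h)$.

**Part (i).** Take a labeling that satisfies every edge. In each slot of $u$, put weight $1/k'$ on the label of $u$. The chosen assets within a block all have the same symbol. Exactly $Jj$ of them win, so $\boldsymbol\xi^\top\mathbf u=q$.

**Part (ii).** Fix $\mathbf x$. The *list* of a slot consists of the labels that $\mathbf x$ holds in that slot. Two slots of a block *collide* if their lists produce a common symbol. A block is *bad* if it contains a collision, and *good* otherwise.

*Step 1: few blocks are bad.* Let $D_V$ be the degree of the vertices in $V$. Any labeling of $U$ can be extended to satisfy one edge at each $v$, so $1/D_V\le\delta_0$.

Call a slot *long* if its list has more than $\delta_0^{-1/3}$ labels. The average list size is at most $K/k'\le3C$. Hence the fraction of long slots is at most $3C\delta_0^{1/3}$.

Consider the following random labeling. Each $u$ picks a uniform slot and a uniform label from its list, or an arbitrary label if the list is empty. Each $v$ picks a uniform incident edge and takes the label that satisfies it. The expected fraction of satisfied edges is at most $\delta_0$.

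This gives a bound for the following experiment. Choose a uniform $v$, two independent uniform edges at $v$, and a uniform slot at each left endpoint. Consider the event that the edges differ, neither slot is long, and the two lists produce a common symbol. On this event, uniform labels from the two lists produce the same symbol with probability at least $\delta_0^{2/3}$. The event therefore has probability at most $\delta_0^{1/3}$.

Now choose two distinct slots uniformly from a uniform block. Each is marginally uniform over all slots. They come through the same edge with probability at most $1/D_V$. Given $v$, they come through a specified ordered pair of distinct edges with probability at most $2/D_V^2$. Given such a pair, they are independent uniform slots of the two left endpoints. They therefore collide with probability at most

$$\delta_0+6C\delta_0^{1/3}+2\delta_0^{1/3}\le9C\delta_0^{1/3}.$$

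A union bound over pairs shows that the expected fraction of bad blocks is at most $5Ch^2\delta_0^{1/3}=\beta_0^2$. With probability at least $1-\beta_0$, this fraction $\beta$ is at most $\beta_0$.

*Step 2: the Laplace transform.* Condition on an outcome of the first two stages of the construction with $\beta\le\beta_0$. Let $H$ be the total weight that $\mathbf x$ places on winners. Fix $s>0$ and $\rho\in(0,1]$.

For a block $B$, let $x(B)$ be its total weight. Let $e^{-\lambda_B}$ be the Laplace transform at $s$ of its winning weight, given that it is active. Blocks are independent given the active set $\mathcal A$, so

$$\mathbf Ee^{-sH}=\mathbf E\exp\Big(-\sum_{B\in\mathcal A}\lambda_B\Big).$$

Put

$$\gamma=\frac{\beta(1-\rho)}{1-\beta}\le2\beta_0(1-\rho).$$

Set $\pi_B=\rho\pi$ for bad blocks and $\pi_B=(1+\gamma)\pi$ for good blocks. These numbers sum to $J$. They lie in $[0,1]$ because $\gamma\le1/(4h)$.

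To bound the terms in Lemma 10, define

$$I_z(\rho)=\frac{\mathrm{kl}(\rho z\|z)}z=\int_\rho^1\frac{y-\rho}{y(1-yz)}\,dy\ge\frac{(1-\rho)^2}2.$$

By (12), $|\mathcal B|\pi/(1-\pi)=k'\tilde q/(h(q_1-\tilde q))\le4k\tilde q$. Thus (11) gives

$$\sum_B\mathrm{kl}(\pi_B\|\pi)\le\frac{|\mathcal B|\pi}{1-\pi}\cdot\frac{\beta(1-\rho)^2}{1-\beta}\le16C\beta_0K\tilde q\,I_q(\rho).\tag{13}$$

For a bad block, Jensen's inequality gives $\lambda_B\le sq_1x(B)$.

In a good block, group the held assets by symbol. Each group lies in a single slot. When the block is active, the groups therefore win independently, each with probability $q_1$. Put $\rho'=\rho/(1+\gamma)$. By (11), a group of weight $m$ contributes at most $sm\rho'q_1+q_1I_{q_1}(\rho')$ to $\lambda_B$. There are at most $K$ groups in all, so

$$\sum_B\pi_B\lambda_B\le s\rho\tilde q+K\tilde q\,(1+\gamma)I_{q_1}(\rho').\tag{14}$$

Rescale the integral for $I_{q_1}$ and split it at $1$. Using (12), we obtain

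$$\begin{aligned}(1+\gamma)I_{q_1}(\rho')&=\int_\rho^{1+\gamma}\frac{y-\rho}{y\,(1-yq_1/(1+\gamma))}\,dy\\&\le\frac{1-q}{1-q_1}I_q(\rho)+\frac{\gamma(1+\gamma-\rho)}{1-q_1}\\&\le\Big(1+\frac4h+22\beta_0\Big)I_q(\rho).\end{aligned}\tag{15}$$

Since $(22+16C)\beta_0\le1/h$, Lemma 10 and (13)–(15) yield

$$\log\mathbf Ee^{-sH}\ge-s\rho\tilde q-\Big(1+\frac5h\Big)K\tilde q\,I_q(\rho)\ge-s\rho\tilde q-K'\,\mathrm{kl}(\rho q\|q).$$

The last step uses $(1+\frac5h)(1+\frac1{2h})\le1+\epsilon$.

Recall that $\boldsymbol\xi^\top\mathbf x=qH/\tilde q$. Replace $s$ by $sq/\tilde q$ and maximize over $\rho$ using (11). This gives

$$\mathbf Ee^{-s\boldsymbol\xi^\top\mathbf x}\ge\big(1-q+qe^{-s/K'}\big)^{K'}.$$

The right side is the Laplace transform of $\mathrm{Bin}(K',q)/K'$.

*Step 3: conclusion.* When $\beta\le\beta_0$, (2) shows that the conditional expected log-return is at most $\log(1+(\Lambda-1)q)-\psi_{K'}(q)$. For every other outcome of the first two stages, $\boldsymbol\xi^\top\mathbf x$ still has conditional mean $q$. Jensen's inequality then bounds the conditional expected log-return by $\log(1+(\Lambda-1)q)$. Averaging and using $\beta_0\le\epsilon$ proves (ii). $\square$

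## F Proofs of Theorem 7 and Corollary 8

*Proof of Theorem 7.* By stability, there is a constant $\epsilon_1\in(0,\epsilon/8]$ such that $K'=\lceil(1+\epsilon_1)K\rceil$ satisfies

$$\Psi(k,K',\Lambda)\ge(1-\epsilon/8)\Psi$$

for all large $k$. Use the construction of Section 4.1 with $\epsilon_1$ in place of $\epsilon$. Take $k$ to be the larger of $8h^2|E|$ and a sufficiently large constant. Then $Ck\le d=O(k)$.

By Lemma 1 and admissibility, $1/\Psi\le\mathrm{poly}(k)$. By (7), $\psi_{K'}$ is $(k+K'\log\Lambda)$-Lipschitz on $[1/k,1/2]$. A polynomial-time grid search therefore finds a rational $q$ in this interval with $\psi_{K'}(q)\ge(1-\epsilon/4)\Psi$. Write $g^*=\log(1+(\Lambda-1)q)$.

Choose $T=\mathrm{poly}(k)$ so that the term $\mathrm{poly}(d)T^{1-\delta}$ is at most $\epsilon\Psi T/4$. Run the assumed algorithm on $\mathbf r_t=(\Lambda-1)\boldsymbol\xi_t$, where the $\boldsymbol\xi_t$ are independent copies of $\boldsymbol\xi$.

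- If the instance has value $1$, the benchmark of Theorem 6(i) earns $g^*$ in every round. The algorithm's expected average log-return is at least $g^*-(1-3\epsilon/4)\Psi$.
- If the value is at most $\delta_0$, Theorem 6(ii) applies in each round, because $\mathbf x_t$ is independent of $\boldsymbol\xi_t$. The expected average is at most $g^*-(1-\epsilon/2)\Psi$.

The average lies in $[0,\log\Lambda]$, and the gap $\epsilon\Psi/4$ is at least inverse polynomial. By Hoeffding's inequality, polynomially many independent runs distinguish the two cases with probability at least $2/3$. Hence $\mathbf{NP}\subseteq\mathbf{BPP}$. $\square$

*Proof of Corollary 8.* For the upper bound, feed Algorithm 1 independent uniform draws from the observations, and output the portfolio of a uniformly random round. After polynomially many rounds, the second term in Theorem 4 contributes $o(\Psi)$ per round.

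For the lower bound, use independent samples from the market above as observations, and let $\kappa=\epsilon\Psi/8$. Log-returns lie in $[0,\log\Lambda]$ and are $\Lambda$-Lipschitz in $\mathbf x$ in the $\ell_1$ norm. The simplex has a $\kappa/(4\Lambda)$-net of size $\exp(O(d\log(\Lambda/\kappa)))$. By Hoeffding's inequality and a union bound, polynomially many samples estimate every portfolio's expected log-return to within $\kappa$, with probability at least $9/10$.

If the instance has value $1$, an algorithm with guarantee $(1-\epsilon)\Psi$ has expected objective at least $g^*-(1-\epsilon)\Psi$. If the value is at most $\delta_0$, then on the event above every $K$-component mixture has objective at most $g^*-(1-\epsilon/2)\Psi+\kappa$. Repeated runs on the same observations distinguish these cases in polynomial time. $\square$

[^1]: The model of [16] has $K=k$ and returns in $[C_1,C_2]$, and it permits cash. For $C_1\ge0$, cash never helps, and both of our bounds apply with $\Lambda=(1+C_2)/(1+C_1)$. For $C_1<0\le C_2$, our upper bounds still apply: treat cash as one more asset, replace $k$ by $k+1$, and use the stability of $\Psi$. We do not claim tightness in that case.
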